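# Fixed Design Regression with Mixingale Errors: A Criterion for Universal Consistency and the Order of the Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

Let $Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)}$, $i=1,\dots,n$, be observed at fixed design points, and let $g(x)$ be estimated by $g_n(x)=\sum_iW_{ni}(x)Y_i^{(n)}$. The errors range over all $L^q$-mixingale arrays obeying prescribed dependence bounds, which may vary with $n$ and $i$. For $1\le q<\infty$ and errors with uniformly integrable $q$th powers, we find necessary and sufficient conditions for universal consistency. The weights may be signed, provided those attached to a repeated design point share a sign. For $1<q<\infty$ and arbitrary weights, we determine the worst-case $L^q$ risk at every sample size, up to factors depending only on $q$. Under the usual bias conditions, this yields exact criteria for weak, mean and strong consistency over the class. It also shows that linear estimators are minimax, up to such factors, over bounded, convex, symmetric classes of regression functions.

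## 1. INTRODUCTION AND DEFINITIONS

Let $A\subset\mathbb R^p$ be compact. We observe
$$Y_i^{(n)}=g(x_i^{(n)})+\varepsilon_i^{(n)},\qquad i=1,\dots,n,$$
where $g$ is an unknown bounded function on $A$, the points $x_i^{(n)}\in A$ are nonrandom, and the errors have mean zero. At a fixed $x\in A$ we use the estimator
$$g_n(x)=\sum_{i=1}^nW_{ni}Y_i^{(n)}$$
with nonrandom real weights $W_{ni}=W_{ni}(x)$.

For independent errors, Georgiev [9] proved consistency of this estimator, and Müller [15] studied a fixed design version of Stone's [20] universal consistency. Fan [8, Theorem 2.3] obtained universal consistency for $L^q$-mixingale errors with $1\le q\le2$. That theorem assumes the usual bias conditions, $\max_i|W_{ni}|\to0$, bounded mixingale constants, and one sequence of mixingale numbers for the whole array. Later work on the model includes complete convergence for mixingales by Zhang et al. [22] and uniform rates under strong mixing by Matsuoka and Torrent [12].

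The underlying probability theory has also advanced. Davidson [3] and de Jong [4, 5] widened the sufficient conditions in the weak law of Andrews [1], whose method Fan used. Maximal inequalities for mixingales are due to McLeish [13] and Hansen [11]. The strongest comparable nonstationary bounds we know are those of Cuny, Dedecker and Merlevède [2, Theorem 3.2] for $1<q<2$ and Merlevède, Peligrad and Utev [14, Theorem 5.2] for $q=2$. Both descend from Peligrad and Utev [16].

Our purpose is to replace sufficient conditions by characterizations, and upper bounds by two-sided estimates. Necessity and lower bounds always refer to the whole class of errors obeying the given dependence bounds.

Section 2 characterizes universal consistency for $1\le q<\infty$, under the sign condition stated in the abstract. Section 3 determines the order of the worst-case risk for $1<q<\infty$. It also shows that the bounds of [2, 14] can exceed this order by an unbounded factor. Section 4 proves that, for $1<q<\infty$ and bounded, convex, symmetric function classes, nonlinear estimators gain at most a constant factor.

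We first fix the terminology. Write $[n]=\{1,\dots,n\}$ and $\|X\|_q=(E|X|^q)^{1/q}$.

**Definition 1.1.** A *profile* is a family of numbers $\rho_{ni}(j)\in[0,\infty)$, where $n\ge1$, $i\in[n]$ and $j\in\mathbb Z$, that is nondecreasing in $j$ for $j\le i$ and nonincreasing in $j$ for $j\ge i$. The class $\mathcal M_q(\rho)$ consists of the centered arrays in $L^q$, on any probability space, whose rows admit filtrations $(\mathcal F_{nj})_{j\in\mathbb Z}$ such that

(a) $\|E(\varepsilon_i^{(n)}\mid\mathcal F_{nj})\|_q\le\rho_{ni}(j)$ for $j\le i$;

(b) $\|\varepsilon_i^{(n)}-E(\varepsilon_i^{(n)}\mid\mathcal F_{n,j-1})\|_q\le\rho_{ni}(j)$ for $j>i$.

The joint law of different rows is unrestricted.

**Definition 1.2.** The weights are *universally consistent at $x$ for $(q,\rho)$* if $E|g_n(x)-g(x)|^q\to0$ for every bounded $g$ continuous at $x$ and every array in $\mathcal M_q(\rho)$ with $\{|\varepsilon_i^{(n)}|^q\}$ uniformly integrable.

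**Definition 1.3.** Put
$$D_n=\max_{j\in[n]}\sum_{i=1}^n|W_{ni}|\min\{1,\rho_{ni}(j)\},\qquad J_{ni}(t)=\{j\in[n]:\rho_{ni}(j)>t\}.$$
For $1<q<\infty$, let $\theta=\min\{1/2,\,1-1/q\}$ and
$$f_{ni}(\mu)=\int_0^\infty\mu(J_{ni}(t))^\theta\,dt,\qquad \Gamma_n=\max_\mu\sum_{i=1}^n|W_{ni}|f_{ni}(\mu),\tag{1}$$
where $\mu$ ranges over the probability measures on $[n]$.

**Remark 1.1.** The mixingales of [1, 8, 13] correspond to $\rho_{ni}(j)=C_{ni}\psi_{|i-j|}$ with $\psi_m\downarrow0$. Definition 1.2 is that of [8, 15] with the error class made explicit. Computing $\Gamma_n$ is a concave maximization over a simplex. Its form is suggested by the majorizing measures of Talagrand [21] and the Lorentz norms in Pisier's factorization theorem [17].

When $n$ is fixed we drop it, writing $w_i$, $\varepsilon_i$, $J_i(t)$, and so on. Throughout,
$$\beta_n=Eg_n(x)-g(x),\qquad S_n=g_n(x)-Eg_n(x)=\sum_iw_i\varepsilon_i .$$

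## 2. CONSISTENCY RESULTS

We shall refer to three conditions. The second is the bias condition of [8, 9].

**Assumptions.** (A1) $W_{ni}W_{nk}\ge0$ whenever $x_i^{(n)}=x_k^{(n)}$.

(A2) (a) $\sum_iW_{ni}\to1$;

(b) $B=\sup_n\sum_i|W_{ni}|<\infty$;

(c) $\sum_i|W_{ni}|\,I(\|x_i^{(n)}-x\|>r)\to0$ for every $r>0$.

(A3) $D_n\to0$.

Condition (A1) is automatic for nonnegative weights and for designs without repetitions.

**Theorem 2.1.** *Let $1\le q<\infty$ and let $\rho$ be any profile. Conditions (A2) and (A3) imply universal consistency at $x$ for $(q,\rho)$. Conversely, universal consistency implies (A2)(a) and (A3), and under (A1) it also implies (A2)(b) and (c).*

The proofs in this paper use the following projections. For a fixed row, let $E_0=E$, let $E_j=E(\cdot\mid\mathcal F_j)$ for $1\le j<n$, and let $E_n$ be the identity. These are the conditional expectations of a filtration. For an interval $J=\{a,\dots,b\}\subset[n]$, set $\Delta_J=E_b-E_{a-1}$, and set $\Delta_\emptyset=0$. Then $\Delta_J\Delta_{J'}=\Delta_{J\cap J'}$. Each $\Delta_J$ is an orthogonal projection on $L^2$ and has norm at most $2$ on every $L^r$, $1\le r\le\infty$.

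**Lemma 2.2.** *For $t>0$, the set $J_i(t)$ is empty or an interval containing $i$. Every array in $\mathcal M_q(\rho)$ satisfies*
$$\|\varepsilon_i-\Delta_{J_i(t)}\varepsilon_i\|_q\le2t .$$

**Proof.** The first claim follows from the monotonicity of the profile. If $J_i(t)$ is empty, then $\|\varepsilon_i\|_q\le\rho_i(i)+\rho_i(i+1)\le2t$.

If $J_i(t)=\{a,\dots,b\}$, the difference equals $E_{a-1}\varepsilon_i+(\varepsilon_i-E_b\varepsilon_i)$. The first term is zero if $a=1$, and otherwise has norm at most $\rho_i(a-1)\le t$. The second is zero if $b=n$, and otherwise has norm at most $\rho_i(b+1)\le t$. ∎

**Proof of Theorem 2.1.** *Sufficiency.* For every $r>0$,
$$|\beta_n|\le|g(x)|\Big|\sum_iw_i-1\Big|+B\sup_{\|y-x\|\le r}|g(y)-g(x)|+2\sup|g|\sum_i|w_i|I(\|x_i-x\|>r).$$
Thus $\beta_n\to0$.

Fix $\delta\in(0,1)$ and $K>0$. Put $J_i=J_i(\delta)$, $\eta_i=\varepsilon_iI(|\varepsilon_i|\le K)$ and $T_n=\sum_iw_i\Delta_{J_i}\eta_i$. Let $\omega(K)$ be the supremum of $\|\varepsilon_i-\eta_i\|_q$ over the array. Lemma 2.2 gives
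$$\|S_n-T_n\|_q\le2B(\delta+\omega(K)).\tag{2}$$

Terms of $T_n$ with disjoint intervals are orthogonal. If two intervals meet, one contains the left endpoint of the other. Therefore
$$ET_n^2\le K^2\sum_{i,k:\,J_i\cap J_k\ne\emptyset}|w_iw_k|\le2K^2B\max_{j\in[n]}\sum_{i:\,j\in J_i}|w_i|\le\frac{2K^2B}{\delta}D_n\to0 .$$
Since $|T_n|\le2KB$, also $\|T_n\|_q\to0$. Uniform integrability gives $\omega(K)\to0$ as $K\to\infty$. As $\delta$ and $K$ were arbitrary, (2) yields $\|S_n\|_q\to0$.

*Necessity of (A3).* Let $j_n$ attain the maximum defining $D_n$, and let $\zeta$ be a symmetric random sign. Take $g=0$ and
$$\varepsilon_i=\operatorname{sign}(w_i)\min\{1,\rho_i(j_n)\}\,\zeta .$$
Let $\mathcal F_j$ be trivial for $j<j_n$ and equal to $\sigma(\zeta)$ for $j\ge j_n$.

The left side of Definition 1.1(a) vanishes unless $j_n\le j\le i$, and that of (b) vanishes unless $i<j\le j_n$. In both remaining cases it is at most $\rho_i(j_n)\le\rho_i(j)$. So this bounded array belongs to $\mathcal M_q(\rho)$. It satisfies $|g_n(x)|=D_n$, and (A3) follows.

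*Necessity of (A2).* Take zero errors. The choice $g=1$ gives (a). Now assume (A1).

The functional $g\mapsto\sum_iw_ig(x_i)$ on $C(A)$ has norm $\sum_i|w_i|$. These functionals converge pointwise, so the uniform boundedness principle gives (b).

For (c), let $H$ be the countable set of design points, from all rows, at distance more than $r$ from $x$. Define $\nu_n\in\ell^1(H)$ by $\nu_n(y)=\sum_iW_{ni}I(x_i^{(n)}=y)$. A bounded function on $H$, extended by zero, vanishes near $x$. Hence $\nu_n\to0$ weakly in $\ell^1(H)$. By Schur's theorem, weakly convergent sequences in $\ell^1$ converge in norm. By (A1), the norm of $\nu_n$ is the sum in (c). ∎

Truncating the errors and restricting them to a window of the filtration follows Andrews [1]. Here each observation has its own window.

For ordinary mixingales, the theorem identifies the exact replacement for bounded constants.

**Corollary 2.3.** *Assume (A2), and fix $1\le q<\infty$ and constants $C_{ni}\ge0$. The weights are universally consistent for every profile $C_{ni}\psi_{|i-j|}$ with $\psi_m\downarrow0$ if and only if*
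$$\max_i|W_{ni}|\min\{1,C_{ni}\}\to0\quad\text{and}\quad\lim_{K\to\infty}\limsup_{n\to\infty}\sum_i|W_{ni}|I(C_{ni}>K)=0.\tag{3}$$

**Proof.** For positive integers $M$ and $K$,
$$D_n\le2M\max\{1,\psi_0\}\max_i|w_i|\min\{1,C_i\}+BK\psi_M+\sum_i|w_i|I(C_i>K).$$
Under (3), letting $n$, $M$ and $K$ tend to infinity in this order gives (A3).

Conversely, if $\psi_0=1$, then $D_n$ dominates the maximum in (3). If the second condition fails, choose $c>0$ and $n_1<n_2<\cdots$ with $\sum_i|W_{n_ki}|I(C_{n_ki}>k)\ge c$. The sequence $\psi_m=1/\min\{k:n_k\ge m\}$ decreases to zero and gives $D_{n_k}\ge c$. ∎

**Remark 2.1.** The hypotheses of [8, Theorem 2.3] imply (3). Theorem 2.1 also covers $q>2$ and arrays with no common sequence of mixingale numbers. The necessity of (A2)(b) and (c), stated in [8] for positive weights, now holds under (A1).

**Example 2.1.** Let $p=1$ and order the design increasingly. The nearest neighbor estimator puts weight $1/k_n$ on $k_n$ consecutive indices. Suppose that $k_n\to\infty$ and that the corresponding window shrinks to $x$. For the profile $C_n\psi_{|i-j|}$, the number $D_n$ lies between $k_n^{-1}\sum_{m<k_n}\min\{1,C_n\psi_m\}$ and twice that quantity. Universal consistency is therefore equivalent to
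$$C_n\psi_{\lfloor\delta k_n\rfloor}\to0\quad\text{for every }\delta>0 .$$
When $\psi_m=(1+m)^{-\alpha}$ with $\alpha>0$, this means $C_n=o(k_n^\alpha)$.

## 3. ORDER OF THE RISK

From now on $1<q<\infty$, unless stated otherwise, and $q'=q/(q-1)$. With $N$ standard normal, put
$$(\kappa,\gamma)=(2,1)\ \text{ if }q<2,\qquad(\kappa,\gamma)=(\sqrt{q-1},\,\|N\|_q)\ \text{ if }q\ge2 .$$
The next theorem needs neither (A1)–(A3) nor uniform integrability.

**Theorem 3.1.** *Let $1<q<\infty$, and let the sample size, weights and profile be arbitrary.*

(i) *Every array in $\mathcal M_q(\rho)$ satisfies*
$$\|S_n\|_q\le12\kappa\,\Gamma_n,\qquad\Big\|\max_{l\le n}\Big|\sum_{i\le l}w_i\varepsilon_i\Big|\Big\|_q\le12q'(\kappa+2)\,\Gamma_n .$$

(ii) *Some array in $\mathcal M_q(\rho)$ satisfies*
$$\|S_n\|_q\ge0.3\,\Gamma_n,\qquad P(|S_n|\ge\Gamma_n/\gamma)\ge0.3 .$$
*Its rows are linear in independent symmetric variables, which are Gaussian if $q\ge2$.*

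*Consequently, for every $g$,*
$$\max\{|\beta_n|,\,0.3\,\Gamma_n\}\le\sup_{\mathcal M_q(\rho)}\|g_n(x)-g(x)\|_q\le|\beta_n|+12\kappa\,\Gamma_n .\tag{4}$$

Two lemmas precede the proof. The first attaches a measure on $[n]$ to each element of the unit ball of $L^{q'}$. The second attaches an error sequence to each measure.

**Lemma 3.2.** *If $\|Z\|_{q'}\le1$, there is a probability measure $\mu$ on $[n]$ such that $\|\Delta_JZ\|_{q'}\le\kappa\,\mu(J)^\theta$ for every interval $J\subset[n]$.*

**Proof.** Let $r=1/\theta=\max\{2,q'\}$. The function $F(j)=\|E_jZ\|_{q'}^r$ is nondecreasing, with values in $[0,1]$. Choose a probability measure with $\mu_j\ge F(j)-F(j-1)$ for all $j\in[n]$. For $J=\{a,\dots,b\}$, put $U=E_bZ$ and $V=E_{a-1}Z=E_{a-1}U$. It suffices to show that
$$\|U-V\|_{q'}^r\le\kappa^r\big(\|U\|_{q'}^r-\|V\|_{q'}^r\big).\tag{5}$$

For $1<q'\le2$, Ricard and Xu [18] proved that
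$$\|U\|_{q'}^2\ge\|V\|_{q'}^2+(q'-1)\|U-V\|_{q'}^2$$
whenever $V$ is a conditional expectation of $U$. This is (5), since $1/(q'-1)=q-1$.

For $q'=r>2$, Clarkson's inequality gives
$$\Big\|\frac{U+V}2\Big\|_r^r+\Big\|\frac{U-V}2\Big\|_r^r\le\frac{\|U\|_r^r+\|V\|_r^r}2 .$$
The first term is at least $\|V\|_r^r$ by Jensen's inequality, and (5) follows. ∎

**Lemma 3.3.** *Let $\mu$ be a probability measure on $[n]$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with*
$$\Big\|\sum_{j\in H}\xi_j\Big\|_q\le\mu(H)^{1-\theta}\quad\text{for all }H\subset[n].\tag{6}$$
*Define $u_{ij}=\int_0^{\rho_i(j)}\mu(J_i(t))^{\theta-1}dt$ if $\mu_j>0$, and $u_{ij}=0$ otherwise. Then $\sum_ju_{ij}\mu_j=f_i(\mu)$. For any $c_i\in[-1,1]$, the variables*
$$\varepsilon_i=c_i\sum_ju_{ij}\xi_j$$
*satisfy Definition 1.1 with $\mathcal F_j=\sigma(\xi_l:l\le j)$.*

**Proof.** If $t<\rho_i(j)$, then $j\in J_i(t)$, so $u_{ij}$ is finite. The identity follows by exchanging sum and integral.

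By (6), $\xi_j=0$ when $\mu_j=0$. Hence, for nonempty $H\subset[n]$,
$$\sum_{l\in H}u_{il}\xi_l=\int_0^{\max_{l\in H}\rho_i(l)}\mu(J_i(t))^{\theta-1}\sum_{l\in H\cap J_i(t)}\xi_l\;dt,$$
where the integrand is read as zero if $\mu(J_i(t))=0$. By (6) the integrand has $L^q$ norm at most one. The left side therefore has norm at most $\max_{l\in H}\rho_i(l)$.

Taking $H=\{l\in[n]:l\le j\}$ for $j\le i$ proves (a). Taking $H=\{l\in[n]:l\ge j\}$ for $j>i$ proves (b). An empty $H$ contributes zero. ∎

**Proof of Theorem 3.1.** (i) For $k\in\mathbb Z$, put
$$J_{ik}=J_i(2^k),\qquad X_{ik}=\Delta_{J_{ik}}\varepsilon_i-\Delta_{J_{i,k+1}}\varepsilon_i .$$
The sets $J_{ik}$ decrease with $k$. They are empty for large $k$ and constant for all sufficiently negative $k$. By Lemma 2.2, $\varepsilon_i=\sum_kX_{ik}$, with finitely many nonzero terms, and $\|X_{ik}\|_q\le6\cdot2^k$. Also $\Delta_{J_{ik}}X_{ik}=X_{ik}$.

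Since $2^{k-1}\mu(J_{ik})^\theta\le\int_{2^{k-1}}^{2^k}\mu(J_i(t))^\theta dt$, every probability measure $\mu$ on $[n]$ satisfies
$$\sum_{i,k}|w_i|\,\|X_{ik}\|_q\,\mu(J_{ik})^\theta\le12\,\Gamma_n .\tag{7}$$
Given $Z$ with $\|Z\|_{q'}\le1$, take $\mu$ from Lemma 3.2. Hölder's inequality and (7) give
$$|E(ZS_n)|=\Big|\sum_{i,k}w_iE\big(X_{ik}\,\Delta_{J_{ik}}Z\big)\Big|\le12\kappa\,\Gamma_n .$$
This proves the first bound.

For the second, write
$$\sum_{i\le l}w_i\varepsilon_i-E_lS_n=\sum_{i,k}w_i\big(I(i\le l)X_{ik}-E_lX_{ik}\big).$$
If $l$ lies to the right of $J_{ik}$, both terms in the bracket equal $X_{ik}$. If $l$ lies to the left, both vanish. With $X_{ik}^*=\max_{j\in[n]}|E_jX_{ik}|\ge|X_{ik}|$, the left side is thus bounded in absolute value by
$$R=2\max_{l\in[n]}\sum_{i,k}|w_i|X_{ik}^*I(l\in J_{ik}).$$

Let $\tau$ be the first index attaining this maximum. For $Z\ge0$ with $\|Z\|_{q'}=1$, the formula $\nu(J)=E[Z^{q'}I(\tau\in J)]$ defines a probability measure on $[n]$. The inequalities of Hölder and Doob give
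$$E(ZR)\le2q'\sum_{i,k}|w_i|\,\|X_{ik}\|_q\,\nu(J_{ik})^{1/q'}\le24q'\,\Gamma_n,$$
where the last step uses $1/q'\ge\theta$ and (7). Hence $\|R\|_q\le24q'\Gamma_n$. Adding Doob's bound $\|\max_l|E_lS_n|\|_q\le12q'\kappa\Gamma_n$ completes (i).

(ii) Let $\mu$ maximize $\Phi(\mu)=\sum_i|w_i|f_i(\mu)$. With $u_{ij}$ as in Lemma 3.3, put $y_j=\sum_i|w_i|u_{ij}$.

The function $\Phi$ is a finite linear combination of terms $\mu(J)^\theta$. Restricted to measures with the same support as $\mu$, it is differentiable, and its partial derivatives at $\mu$ are $\theta y_j$. By optimality, $y_j$ is constant on this support. The constant equals $\sum_j\mu_jy_j=\Phi(\mu)=\Gamma_n$. With $c_i=\operatorname{sign}(w_i)$, the errors of Lemma 3.3 therefore satisfy
$$S_n=\Gamma_n\sum_j\xi_j .\tag{8}$$

If $q\ge2$, take $\xi_j\sim N(0,\mu_j/\gamma^2)$. Then (6) holds with equality. By (8), $\|S_n\|_q=\Gamma_n$ and $P(|S_n|\ge\Gamma_n/\gamma)\ge P(|N|\ge1)>0.3$.

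If $q<2$, let $\xi_j$ take each of the values $\pm1$ with probability $\mu_j/2$, and be zero otherwise. For $X=\sum_{j\in H}\xi_j$, both $E|X|$ and $EX^2$ are at most $\mu(H)$. Thus
$$E|X|^q\le(E|X|)^{2-q}(EX^2)^{q-1}\le\mu(H),\tag{9}$$
which is (6). Some $\xi_j$ is nonzero with probability at least $1-e^{-1}$, and a nonempty sum of independent symmetric signs vanishes with probability at most $1/2$. Hence $P(|\sum_j\xi_j|\ge1)\ge(1-e^{-1})/2>0.3$. Both claims follow from (8).

In either case $S_n$ is symmetric, so $\|\beta_n+S_n\|_q\ge\max\{|\beta_n|,\|S_n\|_q\}$. This gives (4). ∎

**Corollary 3.4.** *Let $1<q<\infty$, assume (A2), and let $g$ be bounded and continuous at $x$.*

(i) *The convergence $g_n(x)\to g(x)$ holds in probability for every array in $\mathcal M_q(\rho)$ if and only if $\Gamma_n\to0$. The same is true of convergence in $L^q$.*

(ii) *It holds almost surely for every array in $\mathcal M_q(\rho)$ if and only if $\sum_n\Gamma_n^q<\infty$. The same is true of complete convergence.*

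**Proof.** Since $\beta_n\to0$, part (i) is immediate from Theorem 3.1. Sufficiency in (ii) follows from Markov's inequality and the Borel–Cantelli lemma.

Suppose $\sum_n\Gamma_n^q=\infty$, and put $\pi_n=\min\{1,\Gamma_n^q\}$, so that $\sum_n\pi_n=\infty$. Take independent rows from Theorem 3.1(ii). Take also independent events $H_n$, independent of the rows, with $P(H_n)=\pi_n$.

Whenever $\pi_n>0$, multiply row $n$ by $\pi_n^{-1/q}I(H_n)$ and adjoin $H_n$ to every $\sigma$-field of that row. The norms in Definition 1.1 do not change. The events $\{|S_n|\ge1/\gamma\}$ are now independent and have probability at least $0.3\pi_n$. Almost surely, infinitely many of them occur. ∎

**Remark 3.1.** (a) Let $\Gamma_n'$ be the index (1) for the profile $\min\{1,\rho\}$. Under (A2)(b),
$$D_n\le\Gamma_n'\le B^{1-\theta}D_n^\theta .$$
Point masses give the first inequality. Hölder's inequality for the measure $|w_i|\,dt$ on $[n]\times(0,1)$ gives the second. An array in $\mathcal M_q(\rho)$ with $L^q$ norms at most $K$ also has the profile $\min\{2K,\rho\}$. So for $q>1$, Theorem 2.1 remains true with $L^q$-boundedness in place of uniform integrability. In particular, the condition $\sum_m\psi_m<\infty$ can be dropped from [8, Theorem 2.5].

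(b) For $q=1$ this extension fails. Take $\mu_i$ proportional to $|w_i|\rho_i(i)$ and the three-point variables $\xi_i$ above. Let $\varepsilon_i=\operatorname{sign}(w_i)\rho_i(i)\xi_i/\mu_i$, with $\varepsilon_i=0$ if $\mu_i=0$. These independent errors belong to $\mathcal M_1(\rho)$, and $\|S_n\|_1\ge0.3\sum_i|w_i|\rho_i(i)$.

In the examples, $\rho_i(j)=\psi_{|i-j|}$ with $\psi_m\downarrow0$, and $\delta_m=\psi_m-\psi_{m+1}$. Then
$$f_i(\mu)=\sum_{m\ge0}\delta_m\,\mu([i-m,i+m])^\theta .\tag{10}$$
Put $Q_j(m)=\sum_{i:|i-j|\le m}|w_i|$. If $\sum_i|w_i|=1$, the choice $\mu_i=|w_i|$ and Jensen's inequality give, respectively, the two bounds
$$\sum_m\delta_m\min_{i:\,w_i\ne0}Q_i(m)^\theta\le\Gamma_n\le\sum_m\delta_m\max_jQ_j(m)^\theta .\tag{11}$$
Constants implicit in $\asymp$ and $O(\cdot)$ below depend only on $q$, $p$ and $\alpha$.

**Example 3.1.** For equal weights on $k$ consecutive indices, the minimum and maximum of $Q$ in (11) are of order $\min\{1,(m+1)/k\}$. Summation by parts gives
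$$\Gamma_n\asymp k^{-\theta}\sum_{m<k}(m+1)^{\theta-1}\psi_m .$$
For $\psi_m=(1+m)^{-\alpha}$ and $k\ge2$, the order is $k^{-\theta}$ if $\alpha>\theta$, $k^{-\theta}\log k$ if $\alpha=\theta$, and $k^{-\alpha}$ if $0<\alpha<\theta$. In this regular case the upper bound is of the kind known from [2, 14, 16]. For $q=2$, compare the long-memory rates of Hall and Hart [10].

**Example 3.2.** Suppose a grid of $n=M^p$ points is observed in lexicographic order. Give weight $h^{-p}$ to each point of a cube with $h$ points per side. Let $\psi_m=(1+m)^{-\alpha}$ with $0<\alpha<\theta$.

Fix $0\le l<p$ and let $M^l\le m+1<M^{l+1}$. Each of the successive blocks of $M^l$ indices contains either $0$ or $h^l$ points of the cube, and the occupied blocks come in runs of $h$, at most one run per block of $M^{l+1}$ indices. So the minimum and maximum of $Q$ in (11) are of order $h^{l-p}\min\{h,(m+1)M^{-l}\}$.

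This range of $m$ contributes $O\big((hM^l)^{-\alpha}h^{\theta(l+1-p)}\big)$ to the upper bound. The terms with $m+1\ge hM^l$ give a lower bound of the same order. The terms with $m+1\ge n$ total at most $n^{-\alpha}\le(hM^{p-1})^{-\alpha}$. Since the contributions are geometric in $l$,
$$\Gamma_n\asymp h^{-\alpha-\theta(p-1)}+(hM^{p-1})^{-\alpha}.$$

**Example 3.3.** Let $1<q\le2$ and $\psi_m=(1+m)^{-\alpha}$ with $0<\alpha<\theta$. For adapted errors, the bounds of [2, 14] contain a constant multiple of
$$\Lambda=\sum_l\Big(\sum_T\Big\|E\Big(\sum_{i\in T}w_i\varepsilon_i\,\Big|\,\mathcal F_{s(T)}\Big)\Big\|_q^q\Big)^{1/q}.$$
Here $T=((k-1)2^l,k2^l]$ runs over the dyadic blocks of length $2^l\le n$. The index $s(T)$ is $(k-1)2^l$ in [2] and $(k-2)2^l+1$ in [14].

Take $M=2^L$ and $n=4M(L+1)$. For $1\le l\le L$, put $w_i=2^{l(\alpha-1)}$ on $T_l=(4Ml,\,4Ml+2^l]$. On $T_l$, let $\varepsilon_i=\psi_{2^{l+1}}\zeta_l$, where the $\zeta_l$ are independent symmetric signs and $\zeta_l$ enters the filtration at time $4Ml-2^l+1$. All other weights and errors are zero. This row is adapted and satisfies Definition 1.1. Each level $l$ contributes at least $2^{l\alpha}\psi_{2^{l+1}}\ge1/3$ to $\Lambda$, so $\Lambda\ge L/3$.

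On the other hand, the terms of (10) with $m\ge M$ contribute at most $\psi_M\sum_iw_i=O(1)$ to $\Gamma_n$. For $m<M$, the block $T_l$ involves only the restriction of $\mu$ to $U_l=(4Ml-M,\,4Ml+2M]$. By homogeneity and Example 3.1, it contributes $O(\mu(U_l)^\theta)$. The $U_l$ are disjoint, so Hölder's inequality gives $\Gamma_n=O(L^{1/q})$.

Thus $\Lambda/\Gamma_n$ is at least a constant times $(\log n)^{1-1/q}$. Normalizing the weights does not change this ratio. The bounds of [2, 14] can still be smaller for an individual process whose block sums cancel.

## 4. MINIMAX OPTIMALITY

The index (1) also governs estimators that are not linear. Let $\mathcal G$ be a nonempty, uniformly bounded, convex class of functions on $A$ with $\mathcal G=-\mathcal G$. For $w\in\mathbb R^n$, let $\Gamma(w)$ be the index (1), and put
$$\beta(w)=\sup_{g\in\mathcal G}\Big|\sum_iw_ig(x_i)-g(x)\Big|,\qquad L_n=\inf_w\{\beta(w)+\Gamma(w)\}.$$
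The minimax risk is
$$R_n=\inf_T\ \sup_{g\in\mathcal G}\ \sup_{\mathcal M_q(\rho)}\|T(Y_1,\dots,Y_n)-g(x)\|_q,$$
where $T$ ranges over all measurable functions. Let $R_n^{\rm lin}$ be the same infimum over linear $T$.

**Theorem 4.1.** *For $1<q<\infty$, every such class $\mathcal G$, and every design and profile,*
$$\frac{L_n}{4\gamma}\le R_n\le R_n^{\rm lin}\le12\kappa L_n .$$

**Proof.** The upper bound follows from (4). For the lower bound, let
$$\mathcal V=\{(g(x),g(x_1),\dots,g(x_n)):g\in\mathcal G\},$$
$$\mathcal Z=\{z\in\mathbb R^n:\text{ for some }\mu,\ |z_i|\le f_i(\mu)\text{ for all }i\}.$$
The $f_i$ are continuous and concave, so $\mathcal Z$ is compact and convex. Moreover,
$$\beta(w)+\Gamma(w)=\max_{(v_0,v)\in\overline{\mathcal V},\ z\in\mathcal Z}\{v_0+\langle w,z-v\rangle\}.$$
The expression is affine in $w$ and in $(v_0,v,z)$, and the latter ranges over a compact convex set. The minimax theorem [19] lets us exchange the infimum over $w$ with this maximum. It gives
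$$L_n=\max\{v_0:(v_0,v)\in\overline{\mathcal V},\ v\in\mathcal Z\}.$$

Put $\lambda=1/(2\gamma)<1$. The origin lies in the relative interior of the symmetric convex set $\mathcal V$, so $\lambda\overline{\mathcal V}\subset\mathcal V$. Hence there are $g\in\mathcal G$, a probability measure $\mu$ and numbers $c_i\in[-1,1]$ with
$$g(x)=\lambda L_n,\qquad g(x_i)=\lambda c_if_i(\mu).$$

Construct $\varepsilon$ from these $\mu$ and $c_i$ by Lemma 3.3, and put $\eta_j=\lambda\mu_j+\xi_j$. Under $(g,\varepsilon)$ the observations are $Y_i=c_i\sum_ju_{ij}\eta_j$. Under $(-g,-\varepsilon)$ they are the same function of $-\eta$. We choose $\xi$ so that the laws $P_\pm$ of $\pm\eta$ satisfy $\int\min(dP_+,dP_-)\ge1/2$.

If $q\ge2$, take $\xi_j\sim N(0,\mu_j/\gamma^2)$. The two Gaussian laws have the same covariance and are at Mahalanobis distance $2\lambda\gamma=1$. Their overlap is $2P(N>1/2)>1/2$.

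If $q<2$, let the $\eta_j$ be independent Bernoulli variables with means $\mu_j/2$. Then $\xi_j=\eta_j-\mu_j/2$ satisfies (6) by the argument in (9). Both laws give mass at least $1/2$ to the origin.

For any $T$ we have $|T-g(x)|+|T+g(x)|\ge2g(x)$. The mean absolute errors under the two hypotheses therefore sum to at least $g(x)$. Hence $R_n\ge g(x)/2=L_n/(4\gamma)$. ∎

**Remark 4.1.** Convex duality followed by a two-point comparison is the method used by Donoho [7] for Gaussian noise. Hypotheses that agree outside a rare event appear, for heavy-tailed means, in Devroye et al. [6]. Lemma 3.3 allows both devices to be applied to an arbitrary mixingale profile.
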